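# On sparsity and facial reduction in convex semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The duality gap of a feasible semi-infinite program with real valued convex data can be removed by repeatedly minimizing out its directions of recession. We show that, when the dual value is finite, the number of rounds is governed by the longest path in the graph recording which variables occur together. If that path has $\ell$ vertices, the worst-case number of rounds lies between $\ell$ and $2^\ell-1$. It is at most $\ell^2/3$ when the variables come in blocks of at least three, and exactly $\ell$ for scenario trees. The same bounds hold for the singularity degree of feasible conic systems in standard form and, with one more step, in inequality form over nice cones. For $T$-stage programs with $n_t$ decisions at stage $t$, at most $(n_1+1)\cdots(n_T+1)-1$ rounds are needed, however many scenarios there are, and this is sharp. The bound persists for arbitrary distributions. There it describes the closure in probability of the set of attainable outcomes, without any no-arbitrage condition.

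*Keywords:* Semi-infinite programming; Stochastic programming; Duality gap; Facial reduction; Singularity degree; Sparsity

## 1. Introduction

We study the program

$$\operatorname*{Min}_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g(x,\omega)\le 0,\quad \omega\in\Omega, \tag{1.1}$$

where $f$ and the functions $g(\cdot,\omega)$ are real valued and convex. The constraint is imposed either for each $\omega$ or for almost every (a.e.) $\omega$. Shapiro [16] treated the two formulations together. He proved that there is no Lagrangian duality gap if the optimal set is the sum of a nonempty bounded set and a linear subspace.

When this condition fails, one can minimize the objective and each constraint separately along their common directions of recession, and repeat. For a feasible program, the last problem so obtained has the dual value as its optimal value (Section 2). For finitely many constraints this device goes back to Abrams [1]. Its conic counterpart is the facial reduction of Borwein and Wolkowicz [2]. The number of facial reduction steps, called the singularity degree, controls the size of exact duals [12] and the exponent in error bounds [17].

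The general bounds on this number count variables, or sum the lengths of chains of faces over the nonpolyhedral cones of the problem (see [4, 9]). For a stochastic program they grow linearly with the number of scenarios, and they say nothing about continuous distributions. Better bounds are known for special families, such as matrix completion [3, 18] and relaxations of binary programs [6].

In this article we bound the number of rounds by the sparsity pattern alone. Join two variables if they occur in the same constraint or in the same summand of $f$, and let $\ell$ be the number of vertices of a longest path in the resulting graph. For feasible problems with finite dual value, the worst-case number of rounds is

- at least $\ell$ and at most $2^\ell-1$ for every graph;
- at most $\ell^2/3$ for every pattern formed from blocks of three or more variables;
- exactly $\ell$ for scenario trees, whether constraints involve the whole history or only consecutive stages.

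This is Theorem 4.2. In particular, a two-stage program never needs more than $n_1n_2+n_1+n_2$ rounds. Section 5 gives the corresponding bounds for the singularity degree, and an error bound for multistage semidefinite constraints whose exponent is independent of the number of scenarios. Section 6 proves the multistage bound for arbitrary distributions. For real valued convex data, this extends the closedness theorem of Pennanen and Perkkiö [14] to a description of the closure when their recession condition fails.

The main tool is Lemma 3.1. It traces a long reduction back through a single sequence of constraints, which cannot cross any cut of the problem more often than the number of variables in the cut.

## 2. Reduced problems

In the pointwise formulation, let $\Lambda$ be the set of nonnegative functions on $\Omega$ with finite support, and let $\langle\lambda,\gamma\rangle:=\sum_\omega\lambda(\omega)\gamma(\omega)$. In the a.e. formulation, $(\Omega,\mathcal F,\mu)$ is a finite measure space and $g(x,\cdot)\in L_p$ for all $x$, where $1\le p\le\infty$. Then $\Lambda$ is the nonnegative cone of $L_q$, with $1/p+1/q=1$, and $\langle\lambda,\gamma\rangle:=\int\lambda\gamma\,d\mu$. The words "for all $\omega$" are read according to the formulation.

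We call (1.1) problem (P). Its dual (D) is

$$\operatorname*{Max}_{\lambda\in\Lambda}\ \psi(\lambda),\qquad \psi(\lambda):=\inf_x\{f(x)+\langle\lambda,g(x,\cdot)\rangle\}. \tag{2.1}$$

By [16, Proposition 3.5], $\operatorname{val}(D)=\operatorname{val}(P)$ whenever the optimal set of (P) is a nonempty bounded set plus a linear subspace.

For a convex function $h:\mathbb R^n\to\mathbb R$ and a subspace $\mathcal L$, put

$$h_{\mathcal L}(x):=\inf_{y\in\mathcal L}h(x+y).$$

This convex function is either real valued or identically $-\infty$. Let $\operatorname{rec}h$ be the closed convex cone of directions along which $h$ is nonincreasing; it is $\mathbb R^n$ if $h\equiv-\infty$. A direction belongs to $\operatorname{rec}h$ as soon as $h$ is bounded above on one half-line with that direction [15, Theorem 8.6]. Also $\operatorname{rec}h+\mathcal L\subset\operatorname{rec}h_{\mathcal L}$.

If $R\subset\operatorname{rec}h$ is a convex cone and $e$ lies in its relative interior $\operatorname{ri}R$, then

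$$h(x+te)\downarrow h_{\operatorname{span}R}(x)\quad\text{as }t\to\infty, \tag{2.2}$$

because $te-y\in R$ for each $y\in\operatorname{span}R$ and all large $t$.

Start with $\mathcal L_0:=\{0\}$. Given $\mathcal L_i$, let $(P_i)$ be problem (1.1) with the data $f_i:=f_{\mathcal L_i}$ and $g_i(\cdot,\omega):=g(\cdot,\omega)_{\mathcal L_i}$, and put

$$R_{i+1}:=\{d\in\operatorname{rec}f_i:\ d\in\operatorname{rec}g_i(\cdot,\omega)\text{ for all }\omega\},\qquad \mathcal L_{i+1}:=\operatorname{span}R_{i+1}. \tag{2.3}$$

In the a.e. formulation, separability shows that $g_i(x,\cdot)$ is measurable and that one null set serves for all $d\in R_{i+1}$. Since $\mathcal L_i\subset R_{i+1}$, the subspaces increase. The first $k$ with $\mathcal L_{k+1}=\mathcal L_k$ is the *length* of the reduction.

**Proposition 2.1** *Suppose that* (P) *is feasible and that its reduction has length $k$. Then $\operatorname{val}(D)=\operatorname{val}(P_k)$. If this value is finite, then $(P_k)$ has an optimal solution.*

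*Proof* By (2.2), monotone convergence and induction on $i$,

$$\psi(\lambda)\le f_i(x)+\langle\lambda,g_i(x,\cdot)\rangle\qquad\text{for all }x\text{ and }\lambda\in\Lambda,$$

where $0\cdot(-\infty)=0$. Hence $\operatorname{val}(D)\le\operatorname{val}(P_k)$, which settles the case $f_k\equiv-\infty$.

Otherwise, the nonempty level sets of $f_k$ on the feasible set of $(P_k)$ are closed and convex, with recession cone $R_{k+1}=\mathcal L_k$. The optimal set of $(P_k)$ is therefore a nonempty compact set plus $\mathcal L_k$.

Let $w(\omega):=1/(1+|g_k(0,\omega)|)$ and $\tilde g:=wg_k$, both taken to be zero where $g_k\equiv-\infty$. The constraints $\tilde g\le0$ define the same feasible set. By convexity,

$$-2-|g(-x,\omega)|\le\tilde g(x,\omega)\le|g(x,\omega)|,$$

so the result quoted from [16] applies to the data $(f_k,\tilde g)$. Since $f\ge f_k$ and $wg\ge\tilde g$,

$$\operatorname{val}(P_k)=\sup_{\lambda\in\Lambda}\inf_x\{f_k(x)+\langle\lambda,\tilde g(x,\cdot)\rangle\}\le\sup_{\lambda\in\Lambda}\psi(w\lambda)\le\operatorname{val}(D).\qquad\blacksquare$$

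Proposition 2.1 adapts the idea of [1] to the setting of [16]. Our concern is the size of $k$, for which the obvious bound is $n$.

## 3. Sparse problems

Let $G$ be a graph on $V:=\{1,\dots,n\}$. We use two assumptions.

**Assumption (A1)** Problem (P) is feasible and $\operatorname{val}(D)>-\infty$.

**Assumption (A2)** There are nonempty cliques $S_1,\dots,S_m$ of $G$ covering $V$, a decomposition $f=f^1+\dots+f^m$ into real valued convex functions, and a partition of $\Omega$ into possibly empty sets $\Omega_1,\dots,\Omega_m$, measurable in the a.e. formulation. The functions $f^j$ and $g(\cdot,\omega)$, $\omega\in\Omega_j$, depend only on $x_{S_j}$.

Let $\kappa(G)$ be the largest length of the reduction among problems satisfying (A1) and (A2). Let $\ell(G)$ be the number of vertices of a longest path in $G$.

To obtain a lower bound, number the variables along such a path $1,\dots,\ell$ and consider

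$$\operatorname*{Min}_x\ e^{-x_\ell}\quad\text{subject to}\quad\sqrt{x_j^2+x_{j+1}^2}-x_j\le0,\quad 1\le j<\ell. \tag{3.1}$$

This is a chain of copies of Duffin's classical example. The $j$th constraint function has recession cone $\{d:d_j\ge0,\ d_{j+1}=0\}$ and tends to zero as $x_j\to\infty$. Hence $\mathcal L_i=\{x:x_{i+1}=\dots=x_\ell=0\}$ for $1\le i\le\ell$, and

$$\kappa(G)\ge\ell(G). \tag{3.2}$$

No round can be omitted here. The dual value is $0$, whereas $\operatorname{val}(P_i)=1$ for $i\le\ell-2$ and $(P_{\ell-1})$ has no optimal solution.

For the upper bound we use an abstraction that also covers facial reduction. Let $H$ be a subspace of a product $E_1\times\dots\times E_m$ of Euclidean spaces. Let $C_j^i\subset E_j$, $i\ge1$, be convex cones containing the origin. Put $N_j^0:=\{0\}$ and

$$C^i:=\prod_jC_j^i,\qquad Q_i:=H\cap C^i,\qquad N_j^i:=\operatorname{span}\{d_j:d\in Q_i\},\qquad N^i:=\prod_jN_j^i.$$

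We call these data a *reduction scheme* if, for all $i\ge1$ and all $j$,

$$C_j^i+N_j^i\subset C_j^{i+1},\qquad\text{and}\qquad C_j^{i+1}=C_j^i\ \text{ whenever }\ N_j^i=N_j^{i-1}. \tag{3.3}$$

The spaces $N^i$ then increase. Moreover,

$$H\cap(C^i+N^i)=\operatorname{span}Q_i. \tag{3.4}$$

Indeed, if $e\in\operatorname{ri}Q_i$, then $e_j$ is in the relative interior of the projection of $Q_i$, which spans $N_j^i$. So every $y$ on the left of (3.4) satisfies $y+te\in Q_i$ for large $t$. The other inclusion is clear.

A subspace $M$ of the product *splits* along a partition of $\{1,\dots,m\}$ if it is closed under setting to zero all components outside a class. For any subspace $M$, put

$$\delta_i(M):=\dim\frac{H+M+N^i}{M+N^i}+\dim\frac{H+M+N^i}{H+N^i}. \tag{3.5}$$

Each quotient at index $i-1$ maps naturally onto the same quotient at index $i$. Thus both dimensions are nonincreasing in $i$.

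**Lemma 3.1** *In a reduction scheme, let $d\in Q_i$ and $d_j\notin N_j^{i-1}$. Then there is an index $j'$ with the following properties.*

(a) *If $i\ge2$, then $C_{j'}^i\ne C_{j'}^{i-1}$. If in addition $d_j\in C_j^{i-1}$, then $j'\ne j$.*

(b) *The inequality $\delta_i(M)<\delta_{i-1}(M)$ holds for every $M$ that splits along a partition with $j$ and $j'$ in different classes. It also holds for every $M$ whose elements have zero $j$th component.*

*Proof* Among the vectors $y\in(H+N^{i-1})\cap C^i$ with $y_j=d_j$, choose one with the fewest nonzero components. Since $C^i+N^{i-1}=C^i$, we have $y\in Q_i+N^{i-1}\subset N^i$.

For $i=1$ take $j':=j$. Let $i\ge2$. If $y$ belonged to $C^{i-1}+N^{i-1}$, then (3.4) would give $y\in N^{i-1}$, contrary to $y_j=d_j$. So we can choose $j'$ with $y_{j'}\notin C_{j'}^{i-1}+N_{j'}^{i-1}$. This proves (a), and in both cases $y_{j'}\ne0$.

For (b), suppose first that $y\notin M+N^{i-1}$. This is so, in particular, if the elements of $M$ have zero $j$th component. Then $y$ is nonzero in the first quotient of (3.5) at index $i-1$ and zero at index $i$, so the first dimension drops.

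Now suppose that $y\in M+N^{i-1}$ and that $M$ splits with $j,j'$ in different classes. Let $y^\circ$ agree with $y$ on the class of $j$ and vanish elsewhere. Then $y^\circ$ belongs to $M+N^{i-1}$, to $C^i$ and to $N^i$. It has fewer nonzero components than $y$, so $y^\circ\notin H+N^{i-1}$. Hence the second dimension drops. ■

The index $j'$ does not depend on $M$, so one sequence of indices can be tested against all cuts.

A set $W\subset V$ *separates* two sets of vertices if every path from one to the other meets $W$; a single vertex counts as a path. We call a sequence $X_0,\dots,X_k$ of nonempty cliques a *virtual path of length $k$* if

$$\text{every }W\subset V\text{ separates at most }|W|\text{ of the }k\text{ pairs }(X_{i-1},X_i). \tag{3.6}$$

Let $\tau(G)$ be the largest length of a virtual path. Taking $W=V$ shows that $\tau(G)\le n$.

**Proposition 3.2** *Consider a reduction scheme with $H=\{(A_1x,\dots,A_mx):x\in\mathbb R^n\}$, where each linear map $A_j$ depends only on the variables in a nonempty clique $S_j$ of $G$. If $N^k\ne N^{k-1}$, then $k\le\tau(G)$.*

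*Proof* Choose $j_k$ with $N_{j_k}^k\ne N_{j_k}^{k-1}$. Given $j_i$ with $N_{j_i}^i\ne N_{j_i}^{i-1}$, let $j_{i-1}$ be an index provided by Lemma 3.1. If $i\ge2$, then (a) and (3.3) give $N_{j_{i-1}}^{i-1}\ne N_{j_{i-1}}^{i-2}$. The construction therefore continues down to $j_0$.

Fix $W\subset V$ and define a partition $\mathcal P_W$ of $\{1,\dots,m\}$ as follows. For each component of $G-W$, the indices $j$ for which $S_j$ meets that component form a class. Each $j$ with $S_j\subset W$ forms a class by itself.

The subspace $M:=\{(A_1x,\dots,A_mx):x_W=0\}$ splits along $\mathcal P_W$, because $x$ can be restricted to one component. Its elements have zero $j$th component when $S_j\subset W$. Also $\delta_0(M)=\dim(H/M)\le|W|$. By Lemma 3.1(b), $\delta_i(M)<\delta_{i-1}(M)$ whenever $W$ separates $S_{j_{i-1}}$ from $S_{j_i}$. Thus $S_{j_0},\dots,S_{j_k}$ is a virtual path. ■

**Proposition 3.3** *Under* (A1) *and* (A2), *the length of the reduction is at most $\tau(G)$.*

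*Proof* We first show that the summands of $f$ can be treated separately. Take $\lambda\in\Lambda$ with $\psi(\lambda)>-\infty$, and let $\lambda_j:=\lambda\mathbf 1_{\Omega_j}$. The real valued convex functions $x\mapsto f^j(x)+\langle\lambda_j,g(x,\cdot)\rangle$ have a sum that is bounded below. By [15, Theorem 16.4], the domains of their conjugates contain vectors $p_j$ with $\sum_jp_j=0$. Each $p_j$ is supported on $S_j$. Replacing $f^j$ by $f^j-\langle p_j,\cdot\rangle$, we may assume that all these functions are bounded below by a constant $\beta$.

Put $f_i^j:=(f^j)_{\mathcal L_i}$. We claim that

$$f_i=\sum_jf_i^j,\qquad f_i^j(x)+\langle\lambda_j,g_i(x,\cdot)\rangle\ge\beta\quad\text{for all }x\text{ and }j. \tag{3.7}$$

This holds for $i=0$. Assume it for $i$, and let $d\in R_{i+1}$. For $t\ge0$ each $f_i^j(td)$ is at least $\beta-\langle\lambda_j,g(0,\cdot)\rangle$, while their sum is at most $f_i(0)$. Each is therefore bounded above, and $d\in\operatorname{rec}f_i^j$. Now (2.2) and monotone convergence give (3.7) for $i+1$.

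Let $C_j^i\subset\mathbb R^{S_j}$ be the common recession cone of $f_{i-1}^j$ and of $g_{i-1}(\cdot,\omega)$ for all $\omega\in\Omega_j$. We have shown that

$$R_i=\{d:d_{S_j}\in C_j^i\text{ for every }j\}.$$

Take $A_jx:=x_{S_j}$. Then $N_j^i$ is the projection of $\mathcal L_i$ on $\mathbb R^{S_j}$. This projection determines the functions defining $C_j^{i+1}$, so (3.3) holds. The map $x\mapsto(x_{S_j})_j$ is injective, and hence by (3.4), $\mathcal L_k\ne\mathcal L_{k-1}$ implies $N^k\ne N^{k-1}$. Proposition 3.2 completes the proof. ■

## 4. Longest paths

We now compare virtual paths with actual ones.

The *ancestor graph* of a rooted forest joins each vertex to its proper ancestors. The *tree-depth* $\operatorname{td}(G)$ is the least height, counted in vertices, of a forest on $V$ whose ancestor graph contains $G$. A depth-first search forest shows that $\operatorname{td}(G)\le\ell(G)$; see [10].

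We call $G$ an *expansion* of a graph $\Gamma$ if $V$ is partitioned into nonempty *blocks* $B_u$, indexed by the nodes of $\Gamma$, and two distinct variables are adjacent exactly when their blocks are equal or adjacent in $\Gamma$.

The next lemma is a variant of results of Win [19] and of Fürer and Raghavachari [5]. The proof uses their exchange argument.

**Lemma 4.1** *Let $Y$ be a nonempty set of nodes of a finite graph $\Gamma$, and let $c_u$ be positive integers. Suppose that, for every node set $U$, at most $1+\sum_{u\in U}c_u$ components of $\Gamma-U$ meet $Y$. Then $Y$ lies in a subtree in which each node $u$ has degree at most $c_u+2$.*

*Proof* Call a subtree admissible if it obeys the degree bounds, and call a node saturated if it attains its bound. Take an admissible tree $\mathcal T$ containing as many nodes of $Y$ as possible, with all its leaves in $Y$. Suppose that it misses $y\in Y$.

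We maintain a set $U$ of saturated nodes of $\mathcal T$. For the components $D$ of $\mathcal T-U$ we maintain disjoint node sets $Z_D$, with $Z_D\cap\mathcal T=D$, having the following property.

($*$) For each $z\in Z_D$, one can replace $D$ by a tree inside $Z_D$ containing $z$ and all nodes of $D$, so that the whole tree remains admissible and $z$ is unsaturated.

Initially $U$ consists of all saturated nodes and $Z_D=D$. Suppose that an edge $zz'$ has $z\in Z_D$ and $z'\notin Z_D\cup U$.

If $z'$ is in none of the sets, add it to $Z_D$. Property ($*$) for $z'$ follows by making the replacement for $z$ and attaching the edge $zz'$.

If $z'\in Z_{D'}$, release from $U$ its nodes on the path of $\mathcal T$ between $D$ and $D'$. These nodes and the components adjacent to them merge into one component. Its set is the union of the released nodes and the sets of the merged components. Property ($*$) is inherited by the nodes of the old sets. For a released node $u$, make the replacements for $z$ and $z'$, add $zz'$, and delete an edge at $u$ from the resulting cycle.

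The process stops, and then each $Z_D$ is a union of components of $\Gamma-U$. By ($*$) and the choice of $\mathcal T$, none of these sets contains $y$.

At least $1+\sum_{u\in U}c_u$ of the components $D$ meet $Y$. This is clear if $U$ is empty. Otherwise, contracting each $D$ leaves a tree with at least $2+\sum_{u\in U}c_u$ leaves, each of which contains a leaf of $\mathcal T$. Counting also the component of $y$ contradicts the hypothesis. ■

**Theorem 4.2** *For every graph $G$, the worst-case length of the reduction under* (A1) *and* (A2) *satisfies $\ell(G)\le\kappa(G)\le\tau(G)$. Moreover:*

(i) *if $G$ is an ancestor graph or an expansion of a tree, then $\tau(G)=\ell(G)$;*

(ii) *for every $G$, $\tau(G)\le2^{\operatorname{td}(G)}-1\le2^{\ell(G)}-1$;*

(iii) *if $G$ is an expansion of any graph, and all blocks have at least $b\ge3$ elements, then*

$$\tau(G)\le b\left(\frac{\ell(G)}{b}\right)^{\log(b+1)/\log(b-1)}\le\frac{\ell(G)^2}{3}. \tag{4.1}$$

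*Proof* The first assertion is (3.2) together with Proposition 3.3. Fix a virtual path $X_0,\dots,X_k$ with $k\ge1$. We use the following observation three times. If $W_i$ separates $X_{i-1}$ from $X_i$ for each $i$, then $W_1,\dots,W_k$ have distinct representatives. Indeed, (3.6) applied to their unions is Hall's condition.

(i) Let $G$ be an ancestor graph, and count each vertex among its own ancestors. Let $u_i$ be the deepest vertex of $X_i$, and let $W_i$ be the set of common ancestors of $u_{i-1}$ and $u_i$. Every path in $G$ contains a vertex that is an ancestor of all its vertices, so $W_i$ separates $X_{i-1}$ from $X_i$. Choose distinct $v_i\in W_i$. Both $v_i$ and $v_{i+1}$ are ancestors of $u_i$, so they are adjacent. Hence $k\le\ell(G)$.

Now let $G$ be an expansion of a tree $\Gamma$. If $\Gamma$ has one node, then $k\le n=\ell(G)$. Otherwise enlarge each $X_i$ to the union of the two blocks of an edge $e_i$ of $\Gamma$. This preserves (3.6).

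Form a list of sets by going through $i=1,\dots,k$. If $e_{i-1}=e_i$, append $X_i$. If not, append in order the blocks along the shortest path in $\Gamma$ from $e_{i-1}$ to $e_i$; call these the block entries. Every set appended at step $i$ separates the $i$th pair.

By (3.6), $B_u$ occurs at most $|B_u|$ times, so the block entries have distinct representatives. By the observation, so does a sublist containing one entry from each step. Sublists with distinct representatives form a transversal matroid. Hence one of them contains all block entries and has at least $k$ members. Any two consecutive members of that sublist lie in a common clique, so its representatives form a path.

(ii) A virtual path remains one when edges are added. By (i), $\tau(G)$ is at most the number of vertices of a longest path in an ancestor graph of height $\operatorname{td}(G)$. Deleting the top vertex of such a path leaves at most two paths in subtrees of smaller height. The bound follows by induction.

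(iii) Choose distinct $v_i\in X_i$, $1\le i\le k$, and let $Y$ be the set of nodes of $\Gamma$ whose blocks contain some $v_i$. Given a node set $U$, let $W$ be the union of its blocks. The pairs separated by $W$ cut the virtual path into at most $|W|+1$ runs. Within a run, all vertices outside $W$ lie in one component of $G-W$.

Lemma 4.1 therefore applies with $c_u=|B_u|$. It gives a subtree whose blocks contain at least $k$ variables. Root this tree at a leaf (or at its only node), so that each node $u$ has at most $c_u+1$ children. Give $u$ the weight $c_u/b\ge1$. Prune from the root downwards, keeping at $u$ only its $c_u-1$ heaviest child subtrees.

Put $\theta:=\log(b-1)/\log(b+1)$. For $c\ge b$ and $w_1\ge\dots\ge w_{c+1}\ge0$,

$$w_1^\theta+\dots+w_{c-1}^\theta\ge(w_1+\dots+w_{c+1})^\theta. \tag{4.2}$$

To see this, start with all numbers equal to $w_{c-1}$, where (4.2) follows from $c-1\ge(c+1)^\theta$. By concavity, raising the first $c-2$ numbers increases the left side at least as much as the right. Lowering the last two decreases only the right side.

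We also have $a+w^\theta\ge(a+w)^\theta$ for $a\ge1$ and $w\ge0$. By induction, a subtree of weight $w$ retains weight at least $w^\theta$.

A walk around the pruned tree visits $u$ at most $c_u$ times. It therefore yields a path of $G$ through all variables in the retained blocks. Thus $\ell(G)\ge b(k/b)^\theta$. This gives (4.1), since $\theta\ge1/2$ and $\ell(G)\ge b\ge3$. ■

In particular, the length of the reduction is uniformly bounded on a class of sparsity patterns if and only if their paths have bounded length. The exponent in (4.1) tends to one as $b$ grows. For graphs without block structure we have only the exponential bound (ii), and we do not know whether $\kappa(G)=\ell(G)$ always holds. Tree-depth plays a comparable role, for different questions, in block-structured integer programming [8].

Consider now a finite scenario tree with $T$ stages, in which each node of stage $t$ carries $n_t\ge1$ variables.

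**Corollary 4.3** *Consider problems* (1.1) *on such a tree that satisfy* (A1), *with $f$ a sum of real valued convex terms.*

(i) *If each constraint and each term involves only the variables of one scenario, then the length of the reduction is at most*

$$(n_1+1)(n_2+1)\cdots(n_T+1)-1. \tag{4.3}$$

(ii) *Suppose that $n_t=b$ for all $t$, and that each constraint and each term involves only a node and its parent. Put $a_1:=b$ and $a_{t+1}:=b+(b-1)a_t$. Then the length is at most $a_T+2(a_1+\dots+a_{T-1})$.*

*Both bounds are attained if every node of stage $t<T$ has at least $n_t+1$ children.*

*Proof* In (i), arranging the variables of each node in a vertical chain makes $G$ an ancestor graph. In (ii), $G$ is an expansion of a tree. It remains to compute $\ell(G)$.

In (i), deleting the root variables cuts a path into at most $n_1+1$ pieces, each inside one subtree. Conversely, the root variables can join paths from $n_1+1$ different subtrees. Induction gives (4.3).

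In (ii), consider a subtree with $t$ levels. A path with both ends in its top block makes at most $b-1$ excursions below that block, so it has at most $a_t$ vertices. A path with one end there has at most $a_t+\dots+a_1$ vertices. Cutting an arbitrary path at its first and last visits to its highest block gives the bound. It is attained by using different children for the excursions and for the two ends. ■

The bound in (ii) equals $2T-1$ for $b=1$ and $2T^2$ for $b=2$. For each fixed $b\ge3$ it has order $(b-1)^T$.

## 5. Singularity degree

Let $K=K_1\times\dots\times K_m$ be a product of closed convex cones $K_j\subset E_j$, and let $\mathcal V$ be an affine space meeting $K$. For a cone $F$, write $F^*:=\{y:\langle y,z\rangle\ge0\text{ for all }z\in F\}$.

A *facial reduction step* replaces a face $F\supset K\cap\mathcal V$ by $F\cap y^\perp$, where $y\in F^*$ vanishes on $\mathcal V$. No step can shrink $F$ exactly when $\mathcal V$ meets $\operatorname{ri}F$. The *singularity degree* is the least number of steps leading from $K$ to that situation [2, 4, 17].

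A cone $K_j$ is *nice* if $F^*=K_j^*+F^\perp$ for each of its faces $F$. Polyhedral, second-order and semidefinite cones are nice [12].

Let $A_j:\mathbb R^n\to E_j$ be linear maps, each depending only on the variables in a nonempty clique $S_j$ of $G$, and let $A:=(A_1,\dots,A_m)$. Consider the standard form

$$\sum_jA_j^*z_j=c,\qquad z_j\in K_j,\quad j=1,\dots,m, \tag{5.1}$$

and the inequality form

$$A_jx+c_j\in K_j,\quad j=1,\dots,m. \tag{5.2}$$

The vertices of $G$ are the equations in (5.1) and the variables in (5.2).

**Theorem 5.1** *A feasible system* (5.1) *has singularity degree at most $\tau(G)$. A feasible system* (5.2) *with nice cones has singularity degree at most $\tau(G)+1$. For every $G$ there are semidefinite systems of these two forms, with matrices of order at most two, whose singularity degrees are $\ell(G)$ and $\ell(G)+1$, respectively.*

*Proof* Fix $\bar z\in K\cap\mathcal V$ and write $\mathcal V=\bar z+H^\perp$. Thus $H$ is the range of $A$ for (5.1) and the kernel of $A^*$ for (5.2). With the notation of Section 3, define recursively

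$$F_j^0:=K_j,\qquad C_j^i:=(F_j^{i-1})^*\cap\bar z_j^\perp,\qquad F_j^i:=K_j\cap(N_j^i)^\perp.$$

This is a reduction scheme. The cone $Q_i$ consists of the vectors available for a facial reduction step at $\prod_jF_j^{i-1}$, and any vector in $\operatorname{ri}Q_i$ produces $\prod_jF_j^i$. The singularity degree is therefore at most the number $k$ of steps at which some face changes. For (5.1), Proposition 3.2 gives $k\le\tau(G)$.

For (5.2), first list every constraint twice. By symmetry, twin constraints have equal faces at every step. Adding their multipliers turns each step into a step for the original system. So it suffices to bound $k$ for the doubled system, and we may assume $k\ge2$.

Suppose that the $j$th face changes at step $i\ge2$. Then some $d\in Q_i$ has $d_j\notin(F_j^{i-1})^\perp$. Write $d_j=p+q$ with $p\in K_j^*$ and $q\in(F_j^{i-1})^\perp$, and move $q$ to the twin component. The new vector is still in $Q_i$, and its $j$th component $p$ lies in $C_j^1\setminus N_j^{i-1}$. Lemma 3.1 gives an index $j'\ne j$ whose face changed at step $i-1$. Working backwards, we obtain $j_k,\dots,j_1$ with consecutive indices distinct.

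For $W\subset V$, let $M:=\{y:A^*y\text{ vanishes outside }W\}$. This subspace contains $H$, satisfies $\delta_0(M)\le|W|$, and splits along $\mathcal P_W$. Distinct indices whose cliques are separated by $W$ lie in different classes. By Lemma 3.1(b), $S_{j_1},\dots,S_{j_k}$ is a virtual path. Hence $k-1\le\tau(G)$.

For the lower bounds, number a longest path $1,\dots,\ell$. In (5.1) take $c=0$ and

$$A_jx:=\begin{pmatrix}x_j&x_{j+1}\\x_{j+1}&0\end{pmatrix}\quad(j<\ell),\qquad A_\ell x:=x_\ell.$$

While the cones $i,\dots,\ell$ are unreduced, a reducing vector $Ax$ must have $x_{i+1}=\dots=x_\ell=0$. Among these cones it can reduce only the $i$th. Once the earlier cones have been reduced, the $i$th unit vector does so. Exactly $\ell$ steps are needed.

In (5.2), with $x_0:=0$, take

$$\begin{pmatrix}x_{j-1}&x_j\\x_j&1\end{pmatrix}\succeq0\quad(1\le j\le\ell),\qquad x_\ell\ge0. \tag{5.3}$$

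Feasibility forces $x_1=\dots=x_\ell=0$, so all $\ell+1$ cones must be reduced. The multiplier of an unreduced matrix constraint is positive semidefinite with zero $(2,2)$ entry, so its off-diagonal entry is zero. Comparing the coefficients of $x_j$ shows that cone $j+1$ can be reduced only after cone $j$. Exactly $\ell+1$ steps are needed. ■

Chains such as (5.3) are classical. Pataki and Touzov [13] relate a large singularity degree to chains of Khachiyan's type after a linear change of variables. Such a change generally destroys sparsity, whereas the paths in Theorem 4.2 lie in the original variables.

Sturm [17] proved that, for a feasible semidefinite system of singularity degree $s$, the distance to the feasible set is $O(\varepsilon^{2^{-s}})$ on bounded sets, where $\varepsilon$ is the constraint violation. Together with Theorem 5.1 and Corollary 4.3, this gives the following result.

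**Corollary 5.2** *Consider a feasible system of finitely many linear matrix inequalities on a finite $T$-stage scenario tree, each involving the variables of one scenario. Its singularity degree is at most $s:=(n_1+1)\cdots(n_T+1)$, and this bound is attained on trees with enough branching. On bounded sets the system satisfies an error bound with exponent $2^{-s}$.*

The exponent depends neither on the number of scenarios nor on the order of the matrices. The constant in the error bound does depend on the data. The exponent cannot be improved by more than a factor of two: the point $x_j=\varepsilon^{2^{-j}}$ violates (5.3) by at most $\varepsilon$, and one can take $\ell=s-1$.

## 6. Multistage problems with arbitrary distributions

Finally we allow infinitely many scenarios, so that the space of decisions may be infinite dimensional. Let $(\Omega,\mathcal F,\mu)$ be a complete probability space, and let $\mathcal F_1\subset\dots\subset\mathcal F_T\subset\mathcal F$ contain its null sets. A vector $x=(x_1,\dots,x_T)$ is *adapted* if $x_t:\Omega\to\mathbb R^{n_t}$ is $\mathcal F_t$-measurable. Put $n:=n_1+\dots+n_T$. Relations between random objects are understood to hold a.e.

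**Assumption (B)** The components of $h:\mathbb R^n\times\Omega\to\mathbb R^r$ are convex in the first argument and measurable in the second.

The components may represent costs and constraint values. The set of attainable outcomes is

$$\mathcal U:=\{u:\Omega\to\mathbb R^r\text{ measurable}:\ h(x(\omega),\omega)\le u(\omega)\text{ for some adapted }x\}.$$

We use the following result of Pennanen [11, Theorem 8], which is also the case of indicator functions in [14, Theorem 9]. Let $\Phi(\omega)\subset\mathbb R^n\times\mathbb R^r$ be nonempty closed convex sets with measurable graph. Suppose that the adapted $d$ for which $(d,0)$ is a direction of recession of $\Phi$ form a linear space. Then the set of $u\in L_1$ such that $(x,u)\in\Phi$ for some adapted $x$ is closed in $L_1$. In a frictionless market this linearity condition is the absence of arbitrage. We do not assume it.

Set $\mathcal N_0(\omega):=\{0\}$. Given subspaces $\mathcal N_i(\omega)$, define componentwise

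$$h_i(\cdot,\omega):=h(\cdot,\omega)_{\mathcal N_i(\omega)}.$$

Let $R_{i+1}$ be the cone of adapted $d$ such that $d(\omega)$ is a direction of recession of every component of $h_i(\cdot,\omega)$. Choose a sequence in $R_{i+1}$ that maximizes the expected dimension of its pointwise span, and call that span $\mathcal N_{i+1}(\omega)$. The maximum is attained because countably many sequences can be merged.

Every element of $R_{i+1}$ then takes its values in $\mathcal N_{i+1}$. The subspaces $\mathcal N_i$ increase, and each $h_i$ is measurable as a countable infimum. Let $\mathcal U_i$ be defined like $\mathcal U$, with $h_i$ in place of $h$.

**Theorem 6.1** *Suppose that* (B) *holds, and let $k:=(n_1+1)\cdots(n_T+1)-1$. Then $\mathcal N_{k+1}=\mathcal N_k$, and $\mathcal U_k$ is the closure of $\mathcal U$ in probability. For all $n_1,\dots,n_T\ge1$ there is an example, with $r=1$ and finite $\Omega$, in which both assertions fail when $k$ is replaced by $k-1$.*

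*Proof* Let $\mathcal N_i^t$ be the projection of $\mathcal N_i$ on the first $t$ stages. Put

$$J_i^t:=\{\omega:\mathcal N_i^t(\omega)\ne\mathcal N_{i-1}^t(\omega)\}\in\mathcal F_t,\qquad J_i^0:=\emptyset.$$

These events have two properties.

(a) *A point $\omega$ belongs to $J_i^t\setminus J_i^{t-1}$ for at most $n_t$ indices $i$.*

Indeed, $\dim\mathcal N_i^t-\dim\mathcal N_i^{t-1}$ is the dimension of the space of vectors in $\mathcal N_i^t$ that vanish before stage $t$. It is nondecreasing in $i$, lies in $[0,n_t]$, and increases at each of these indices.

(b) *If $i\ge1$ and $B\in\mathcal F_t$ is disjoint from $J_i^T$ and from $J_{i+1}^{t-1}$, then $B$ is disjoint from $J_{i+1}^T$.*

To prove this, let $d\in R_{i+1}$, and let $d^1,d^2,\dots\in R_i$ span $\mathcal N_i$. On $B$, the first $t-1$ stages of $d$ agree with those of a sum $\sum_lc_ld^l$. The coefficients can be chosen $\mathcal F_t$-measurable, with finitely many nonzero at each $\omega$, by selecting the first basis from the projected sequence. Then

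$$d':=\mathbf 1_B\Big(d-\sum_lc_ld^l\Big)$$

vanishes before stage $t$ and is therefore adapted. It is a direction of recession of $h_i$, and $h_i=h_{i-1}$ on $B$. Hence $d'\in R_i$, so $d$ takes values in $\mathcal N_i$ on $B$. This proves (b).

Put $m_t:=\prod_{s\ge t}(n_s+1)$, $m_{T+1}:=1$ and $\mathcal F_{T+1}:=\mathcal F$. We prove the following claim by downward induction on $t$.

*If $I$ consists of $m_t$ consecutive positive integers, and $B\in\mathcal F_t$ is disjoint from $J_i^{t-1}$ for all $i\in I$, then $B$ is disjoint from $J_{\max I}^T$.*

For $t=T+1$ there is nothing to prove. For $t\le T$, cut $I$ into $n_t+1$ intervals of length $m_{t+1}$. By (a), each point of $B$ avoids $J_i^t$ throughout one of these intervals. Partition $B$ accordingly into $\mathcal F_t$-measurable sets. By the induction hypothesis, each part is disjoint from $J_i^T$ at the last index $i$ of its interval. By (b), it remains so at every later index in $I$. This proves the claim.

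Taking $t=1$, $B=\Omega$ and $I=\{1,\dots,k+1\}$ gives $\mathcal N_{k+1}=\mathcal N_k$. Consequently $R_{k+1}$ is the linear space of adapted vectors with values in $\mathcal N_k$.

The quoted theorem now applies to $\Phi(\omega):=\{(z,u):h_k(z,\omega)\le u\}$, under any probability measure equivalent to $\mu$. An a.e. convergent sequence converges in $L_1$ under some such measure. Hence $\mathcal U_k$ is closed in probability.

Clearly $\mathcal U_{i-1}\subset\mathcal U_i$. Conversely, let $u\in\mathcal U_i$, with $h_i(x,\cdot)\le u$ for an adapted $x$. With $d^1,d^2,\dots$ as above, put $y^s:=s(d^1+\dots+d^s)$. For each $y\in\mathcal N_i(\omega)$, the vector $y^s(\omega)-y$ is eventually a nonnegative combination of the $d^l(\omega)$. Therefore $h_{i-1}(x+y^s,\cdot)\to h_i(x,\cdot)$. The vectors

$$\max\{u,\ h_{i-1}(x+y^s,\cdot)\}$$

belong to $\mathcal U_{i-1}$ and converge to $u$. Thus all the sets $\mathcal U_i$ have the same closure, which is $\mathcal U_k$.

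For sharpness, take a finite tree attaining (4.3), and place example (3.1) on a path with $k$ vertices. Assign each of its $k$ nonnegative functions to a scenario containing its variables. Let $h(\cdot,\omega)$ be the sum of the functions assigned to $\omega$. The recession cone of such a sum is the intersection of the recession cones of its terms, so the reduction proceeds as in (3.1). The positive term $e^{-x_k}$ survives until round $k$, when $h_k=0$. Hence $0\in\mathcal U_k\setminus\mathcal U_{k-1}$. ■

For proportional transaction costs, the closure of the attainable set was described by Jacka, Berkaoui and Warren [7] through an adjustment of the trading prices. Theorem 6.1 covers general real valued convex data and gives the exact worst-case number of rounds. It concerns closure in probability. With infinite-dimensional decisions, identifying the reduced value with the Lagrangian dual value in a prescribed $L_p$ pairing also involves integrability, and we do not assert that identity.
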